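\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\Uad}{U_{ad}}
\newcommand{\Proj}{\mathbb{P}_{\mathcal{U}_{ad}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\jp}[1]{\langle #1\rangle}
\newcommand{\step}[2]{\par\smallskip\noindent\underline{\textit{Step #1}: (#2).}\ }

\begin{document}
\title{Global Differentiability and Singularities of the Value Function of Semilinear Parabolic Optimal Stabilization Problems under Control Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
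\maketitle

\begin{abstract}
\noindent The value function for the optimal stabilization of $y_t=\Delta y-g(y)+Bu$, with Neumann conditions in dimension at most three and a norm constraint on the control, is analyzed for initial data of any size. For odd, strongly monotone, nonlinear $g$ of regular power growth $q$, and any nonzero finite family of bounded actuators, $q=4/3$ is shown to be critical. Below it the value function has a point of non-differentiability for every control cost. From $4/3$ on it is globally $C^1$ if the control cost is large. For small control cost it fails to be differentiable whenever $q\ne2$. Further, among all $g\in C^2$ with $g(0)=0$ and $g'$ bounded below, those which give a $C^1$ value function for all domains, stabilizing actuators and parameters are characterized by one explicit inequality, which has nonlinear solutions.
\end{abstract}

\section{Introduction.}
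This paper is concerned with the differentiability of the value function of norm-constrained optimal stabilization problems far from the steady state. Kunisch and Priyasad \cite{KP1,KP2} proved that local value functions of such problems are $C^1$ near the origin of $L^2(\Omega)$ and of $H^1(\Omega)$, and that they solve the Hamilton-Jacobi-Bellman (HJB) equation there. In \cite{KP2} they conjecture that smallness of the initial data cannot be dispensed with, and they suggest that monotone nonlinearities might admit global statements. We address both points for the value function itself, that is, for the infimum over all admissible controls.

Monotonicity alone turns out not to decide the matter. Consider an odd, strongly monotone nonlinearity $g$ which grows, together with its derivatives, like a power $q$. Prescribe the domain, finitely many bounded actuators, and the control bound. If $q<4/3$, the value function has a singularity, however weak the nonlinearity and however expensive the control. If $q\ge4/3$ and the control is expensive enough, it is a classical solution of the HJB equation on the whole state space. For cheap controls singularities occur for every $q\neq2$, in particular for $g(s)=s+s^3$.

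The exception $q=2$ is real. We show that the smallness assumption can be dropped for all domains and all control data if and only if
\begin{equation}\tag{C}\label{C}
s\,g''(\hat s)\le\max\{g'(s),0\}\qquad\text{for all }s,\hat s\in\R .
\end{equation}
Here $g$ is any $C^2$ function with $g(0)=0$ and $g'$ bounded below. Condition \eqref{C} holds for $g(s)=s\sqrt{1+s^2}$, and it makes the value function convex.

The main difficulty is that the actuators are prescribed and the target is zero, so that only the initial state is available to produce two global minimizers. Large states tend to saturate the control, and saturation hides the non-convexity of the cost. We apply the Borsuk-Ulam theorem to spheres of initial states. If optimal controls were unique, one of them would have mean zero on a number of short time intervals, and two opposite control pulses would then improve on it. The exponent $4/3$ can be anticipated as follows. For $q<2$, a state of height $M$ persists for a time $T=M^{1-q}$, and its adjoint state has size $MT$. Pulses of duration $T$ gain at most a multiple of $MT^4$ and cost a multiple of $T$. The ratio is $M^{4-3q}$. Realizing this gain requires data which have height $M$ but stay of order one on a fixed fraction of the domain.

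The results have the following limits. Only Neumann conditions are treated. The statements on singularities for prescribed actuators need an odd $g$ and finitely many actuators, and for $q\ge4/3$ intermediate control costs are not covered. If \eqref{C} fails and $g'(0)\le0$, singularities are constructed only on domains with a plane of symmetry. Nothing is claimed about local value functions attached to individual local solutions.

Turning to the literature, local value functions are differentiable near local solutions which satisfy a second order sufficient condition \cite{CKT}; see \cite{DJV} for related finite horizon results under growth conditions. Global $C^{1,1}$ regularity in Hilbert spaces is obtained under convexity assumptions in \cite{FSW}. A two-dimensional stabilization problem with non-differentiable value function is given in \cite{KV}. For semilinear PDEs, non-uniqueness of global minimizers was proved in \cite{Pig,CH} by choosing the desired state, or the desired state and control. This freedom is absent here. We use several known ideas. The duality bound for the adjoint state and the eventual inactivity of the constraint come from \cite{KP2}, and the link between adjoint states and superdifferentials from \cite{CF}. Global optimality is deduced from bounds on the adjoint state in \cite{ADH1,ADH2}, and symmetry is played against uniqueness in \cite{Pig}. Opposite pulses are the classical variations for singular arcs \cite{Goh}.

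Section 2 states the problem and the two main theorems. Section 3 reduces differentiability to uniqueness of optimal controls. The positive assertions are proved in Section 4, and the singularities are constructed in Section 5. Section 6 contains examples.

\section{The value function for large initial data}

\subsection{Problem formulation}
Let $\Omega\subset\R^d$, $d\le3$, be a bounded domain with smooth boundary. Set $I=(0,\infty)$, $Q=I\times\Omega$, $Y=L^2(\Omega)$ and $V=H^1(\Omega)$. For a Hilbert space $\calU$ with norm $|\cdot|$, an operator $B\in\mathcal L(\calU,Y)$ and $\alpha,\eta>0$, consider
\begin{equation}\tag{$P$}\label{P}
\V(y_0)=\inf_{u\in\Uad}J(y_0,u),\qquad J(y_0,u)=\int_0^\infty\ell(y,u)\,dt,\qquad \ell(y,u)=\frac12\|y\|_Y^2+\frac\alpha2|u|^2,
\end{equation}
subject to
\begin{equation}\label{state}
y_t=\Delta y-g(y)+Bu\ \text{ in }Q,\qquad \partial_\nu y=0\ \text{ on }I\times\partial\Omega,\qquad y(0)=y_0 .
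\end{equation}
Here $\Uad$ consists of all $u\in L^2(I;\calU)$ with values in $\calU_{ad}=\{v:|v|\le\eta\}$. The projection onto this ball is $\Proj$.

\subsection{Further notation}
Throughout, $\Delta$ is the Neumann Laplacian, $W_\infty=H^1(I;Y)\cap L^2(I;\mathcal D(\Delta))$, $\jp s=(1+s^2)^{1/2}$, and $\lesssim$ is inequality up to a constant.

The state space $X$ and an auxiliary norm $\|\cdot\|_*$ depend on the growth of $g$. If $|g''(s)|\lesssim\jp s$, then $X=V$ and $\|\cdot\|_*$ is the norm of $L^6(\Omega)$. Otherwise $X=V\cap L^\infty(\Omega)$ and $\|\cdot\|_*=\|\cdot\|_\infty$. In both cases a bound on $\|v\|_*$ bounds $g(v)$, $g'(v)$ and $g''(v)$ in $Y$. The set of stabilizable states $\calS=\{y_0\in X:\V(y_0)<\infty\}$ will be seen to be open.

We call \eqref{P} \emph{globally regular} if the following hold. Each $y_0\in\calS$ has exactly one optimal control. The function $\V$ is continuously Fr\'echet differentiable on $\calS$, and its derivative, represented in the inner product of $Y$, belongs to $C(\calS;V)$. For all $y\in\calS$,
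\begin{equation}\label{hjb}
-(\nabla\V'(y),\nabla y)_Y-(\V'(y),g(y))_Y+\min_{v\in\calU_{ad}}\big\{\ell(y,v)+(\V'(y),Bv)_Y\big\}=0 .
\end{equation}
Finally, the optimal controls obey the feedback law $u=\Proj(-\frac1\alpha B^*\V'(y))$.

We say that $\V$ has a \emph{kink} if there is $y_0\in\calS\cap C^\infty(\overline\Omega)$ with two optimal controls, and if for some $\zeta\in C^\infty(\overline\Omega)$, some $c>0$ and all small $s>0$,
\begin{equation}\label{kink}
\V(y_0+s\zeta)+\V(y_0-s\zeta)-2\V(y_0)\le-cs .
\end{equation}
At a kink $\V$ is not G\^ateaux differentiable, in any state space containing $C^\infty(\overline\Omega)$.

\subsection{Assumptions for problem \eqref{P}}
The first two assumptions are always in force.
\begin{assumption}\label{A1}
$g\in C^2(\R)$, $g(0)=0$, and $\inf g'>-\infty$.
\end{assumption}
\begin{assumption}\label{A2}
There is $K\in\mathcal L(Y,\calU)$ such that $\Delta-g'(0)-BK$ generates an exponentially stable semigroup on $Y$.
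\end{assumption}
The next two are used only for Theorem \ref{T1}.
\begin{assumption}\label{A3}
$g\in C^\infty(\R)$ is odd and not linear. There are $q\ge1$ and $\mu,C_k>0$ with $g'(s)\ge\mu\jp s^{q-1}$ and $|g^{(k)}(s)|\le C_k\jp s^{q-k}$ for all $s\in\R$ and $k\ge0$.
\end{assumption}
\begin{assumption}\label{A4}
$\calU=\R^m$ and $0\ne B\in\mathcal L(\R^m,L^\infty(\Omega))$.
\end{assumption}
Assumption \eqref{A3} implies \eqref{A1}, \eqref{A2} with $K=0$, and $\calS=X$.

\subsection{Main Theorems}
In the first theorem the domain, the actuators and the control bound are prescribed.

\begin{thm}\label{T1}
Let \eqref{A3} and \eqref{A4} hold, and let $\eta>0$.
\begin{enumerate}
\item[(i)] If $1\le q<4/3$, then $\V$ has a kink for every $\alpha>0$.
\item[(ii)] If $q\ge4/3$, then \eqref{P} is globally regular for all sufficiently large $\alpha$. This part holds for every $B\in\mathcal L(\calU,Y)$.
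\item[(iii)] If $q\ne2$, then $\V$ has a kink for all sufficiently small $\alpha>0$.
\end{enumerate}
\end{thm}

The second theorem identifies the nonlinearities for which kinks never occur.

\begin{thm}\label{T2}
Let \eqref{A1} hold.
\begin{enumerate}
\item[(i)] If \eqref{C} holds, then for all $\Omega$, all $B$ satisfying \eqref{A2} and all $\alpha,\eta>0$, problem \eqref{P} is globally regular. Moreover $\calS$ and $\V$ are convex.
\item[(ii)] Suppose that \eqref{C} fails, and that $g'(0)>0$ or $\Omega$ is symmetric about a hyperplane. Then for every $\eta>0$ there are $\alpha>0$, $m\ge1$ and a linear map $B:\R^m\to C^\infty(\overline\Omega)$ satisfying \eqref{A2} such that $\V$ has a kink. If $g'(0)>0$ one can take $m=1$.
\end{enumerate}
\end{thm}

\section{Well-posedness of \eqref{P} and optimality conditions}

\subsection{Well-posedness of \eqref{P}}
We recall some standard consequences of \eqref{A1}. Equation \eqref{state} has a unique global solution for $y_0\in X\cup L^\infty(\Omega)$ and $u\in\Uad$. If $y_{0,n}\to y_0$ in $Y$ and $u_n\rightharpoonup u$ in $\Uad$, the states converge in $C([0,T];Y)$, and uniformly on $[\tau,T]\times\overline\Omega$ for $0<\tau<T$.

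For two data $(y_0,u)$ and $(\tilde y_0,\tilde u)$ we always write $z=\tilde y-y$ and $w=\tilde u-u$. Then $z_t-\Delta z+az=Bw$ with $a=\int_0^1g'(y+\vartheta z)\,d\vartheta$. With $\gamma_0=\inf g'$, the comparison principle gives
\begin{equation}\label{comp}
|z(t)|\le e^{(t-s)(\Delta-\gamma_0)}|z(s)|+\int_s^te^{(t-\tau)(\Delta-\gamma_0)}|Bw(\tau)|\,d\tau .
\end{equation}
Since $\|e^{t\Delta}\|_{\mathcal L(Y,L^\infty)}\lesssim1+t^{-3/4}$, the norm $\|y(t)\|_*$ is locally bounded. H\"older's inequality and $|u|^5\le\eta^3|u|^2$ also yield
\begin{equation}\label{tail}
\|y(t)\|_\infty\lesssim\|y\|_{L^2(t-2,t;Y)}+\|u\|_{L^2(t-2,t;\calU)}^{2/5},\qquad t\ge2 .
\end{equation}
Thus for $y_0\in X$, finite cost implies $\|y(t)\|_\infty\to0$ and $y\in W_\infty$.

By Gronwall's lemma, the stability in \eqref{A2} persists if $g'(0)$ is replaced by a uniformly close potential. Together with \eqref{comp} and a continuation argument this gives $\omega_0>0$ with the following property. If $\sup_{t\ge T}\|y(t)\|_\infty$ and $\|z(T)\|_\infty$ are small, the choice $w=-Kz$ on $(T,\infty)$ leads to
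\begin{equation}\label{fb}
\|z(t)\|_\infty\lesssim e^{-\omega_0(t-T)}\|z(T)\|_\infty .
\end{equation}

\begin{lemma}\label{exist}
Each $y_0\in\calS$ has an optimal control, and $\V:X\to[0,\infty]$ is continuous for the norm of $Y$.
\end{lemma}
\begin{proof}
Existence and lower semicontinuity follow from weak compactness, the convergence of states just recalled, and Fatou's lemma. By \eqref{fb} with $y=0$ we have $\V(v)\lesssim\|v\|_\infty^2$ for small $\|v\|_\infty$. Let $y_{0,n}\to y_0\in\calS$, and use an optimal control of $y_0$ up to a large time $T$. This gives $\limsup\V(y_{0,n})\le\V(y_0)+C\|y(T)\|_\infty^2$. Now let $T\to\infty$.
\end{proof}

\subsection{The adjoint state}
Our sign convention for $p$ is opposite to that of \cite{KP2}.

\begin{prop}\label{adj}
For each optimal pair $(y,u)$ there is a unique $p\in L^2(I;Y)$ with
\begin{equation}\label{eqp}
-p_t-\Delta p+g'(y)p=y
\end{equation}
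and $u=\Proj(-\frac1\alpha B^*p)$. It belongs to $W_\infty\cap C(\overline Q)$, and $\|p(t)\|_\infty\to0$ as $t\to\infty$.

Suppose that $u$ is the only optimal control of $y_0$, and that $y_{0,n}\to y_0$ in $Y$ with $\|y_{0,n}\|_*$ bounded. Then the adjoint states of any optimal controls of $y_{0,n}$ satisfy $p_n(0)\to p(0)$ in $V\cap C(\overline\Omega)$.
\end{prop}
\begin{proof}
\step1{Existence} Let $u_n$ minimize $\int_0^n(\ell(y_v,v)+\frac12|v-u|^2)\,dt$ over admissible $v$, where $y_v$ is the state with datum $y_0$. Extend $u_n$ and its state $y_n$ by zero. The minima are at most $J(y_0,u)$. Lower semicontinuity and optimality of $u$ therefore give $(y_n,u_n)\to(y,u)$ strongly in $L^2(I;Y\times\calU)$. The finite horizon adjoint states, with $p_n(n)=0$, satisfy
\[
\int_0^n(B^*p_n+(1+\alpha)u_n-u,\,v-u_n)\,dt\ge0\qquad\text{for admissible }v .
\]
By \eqref{tail} we can fix $T$ such that $\sup_{t\ge T}\|y_n(t)\|_\infty$ and $\|u_n\|_{L^2(T,n;\calU)}$ are small for all large $n$. For $\|\rho\|_{L^2(T,n;Y)}\le\delta_0$ solve
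\[
z_t=\Delta z-g'(y_n)z-B(Kz+u_n)+\rho,\qquad z(T)=0 .
\]
If $\delta_0$ is small, $z$ is small in $L^2\cap L^\infty(T,n;Y)$, so that $v=-Kz$ is admissible on $(T,n)$. Hence
\[
\int_T^n(p_n,\rho)=\int_T^n(y_n,z)-(B^*p_n,v-u_n)\le\int_T^n(y_n,z)+((1+\alpha)u_n-u,v-u_n)\le C .
\]
So $p_n$ is bounded in $L^2(T,n;Y)$. The backward version of \eqref{comp} bounds it in $L^\infty((0,n-2)\times\Omega)$. Then $y_n-g'(y_n)p_n$ is bounded in $L^\infty(0,n-2;Y)$, and $p_n(t)$, $t\le n-3$, is bounded in $H^{7/4}(\Omega)$. This space embeds compactly in $V\cap C(\overline\Omega)$. A subsequence converges to an adjoint state with the stated regularity. Its decay follows as in \eqref{tail}.

\step2{Uniqueness} Adjoint states decay, so the constraint is eventually inactive. The difference $\pi$ of two of them thus satisfies $B^*\pi=0$ on $(T,\infty)$ for large $T$. Test its equation with the solution of $z_t=\Delta z-g'(y)z-BKz+\pi$, $z(T)=0$. This gives $\pi=0$ on $(T,\infty)$, and then on $I$.

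\step3{Stability} By Lemma \ref{exist}, weak cluster points of the optimal controls of $y_{0,n}$ are optimal for $y_0$, and the costs converge. So the optimal pairs converge strongly to $(y,u)$ in $L^2(I;Y\times\calU)$. The bounds of Step 1 apply on the infinite horizon, and Step 2 identifies the limit.
\end{proof}

\subsection{Uniqueness and differentiability}
Let $(y,u)$ be optimal and let $(\tilde y_0,\tilde u)$ have finite cost. Testing \eqref{eqp} with $z$ gives the identity
\begin{equation}\label{exp}
J(\tilde y_0,\tilde u)-J(y_0,u)=(p(0),z(0))_Y+\int_I\Big((\alpha u+B^*p,w)+\frac\alpha2|w|^2\Big)dt+\frac12\int_Qhz^2 ,
\end{equation}
where
\[
h=1-2p\int_0^1(1-\vartheta)\,g''(y+\vartheta z)\,d\vartheta .
\]
By the projection formula, $(\alpha u+B^*p,w)\ge0$.

Choose $T\ge2$ such that $y$ is small and $|u|\le\eta/2$ on $(T,\infty)$. There $\alpha u+B^*p=0$. Start at a time $\tau\in[0,1]$, and take $w=0$ before $T$ and $w=-Kz$ after $T$. Then \eqref{comp}, \eqref{fb} and \eqref{exp} give, uniformly in $\tau$,
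\begin{equation}\label{upper}
\V(y(\tau)+\zeta)\le\V(y(\tau))+(p(\tau),\zeta)_Y+C\|\zeta\|_*^2\qquad\text{for }\zeta\in X\text{ with small }\|\zeta\|_* .
\end{equation}

\begin{prop}\label{alt}
(a) If each $y_0\in\calS$ has only one optimal control, then \eqref{P} is globally regular. (b) If some $y_0\in\calS\cap C^\infty(\overline\Omega)$ has two optimal controls, then $\V$ has a kink.
\end{prop}
\begin{proof}
(a) The map $y_0\mapsto p(0)$ is continuous from $\calS$ to $V$. Along a segment in $\calS$, traversed in either direction, \eqref{upper} bounds the upper right Dini derivative of the continuous function $\V$. Integration shows that $\V\in C^1(\calS)$ with $\V'(y_0)=p(0)$. Tails of optimal controls are optimal, so $p(t)=\V'(y(t))$ and the feedback law holds. The left side of \eqref{hjb} at $y(t)$ is continuous for $t\ge0$ and tends to $0$ as $t\to\infty$. It is locally absolutely continuous for $t>0$, with derivative $(p_t,y_t)_Y-(p_t,y_t)_Y=0$. Hence it vanishes at $t=0$.

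(b) Let $Z=(y_1-y_2,p_1-p_2)$ and $\mathcal A=\operatorname{diag}(\Delta,-\Delta)$. The states and adjoint states are bounded and $\Proj$ is Lipschitz, so $\|Z'-\mathcal AZ\|\le C\|Z\|$ in $Y^2$. Suppose that $Z(0)=0$. We use a Carleman estimate in the manner of \cite{AN}. Take a cutoff $\vartheta$ with $\vartheta=1$ on $[0,T-1]$ and $\vartheta(T)=0$, and put $\varphi=k(T-t)^2$ and $\hat Z=e^\varphi\vartheta Z$. Since $\mathcal A$ is self-adjoint,
\[
2k\int_0^T\|\hat Z\|^2=-2\int_0^T(\hat Z',\varphi'\hat Z+\mathcal A\hat Z)\le\int_0^T\|\hat Z'-\varphi'\hat Z-\mathcal A\hat Z\|^2\le2C^2\int_0^T\|\hat Z\|^2+C'e^{2k}.
\]
Letting $k\to\infty$ gives $Z=0$ on $[0,T-1]$ for every $T$, so the two controls coincide. Thus $p_1(0)\ne p_2(0)$. Choose a smooth $\zeta$ with $(p_1(0)-p_2(0),\zeta)_Y<0$. Adding \eqref{upper} for $(p_1,s\zeta)$ and for $(p_2,-s\zeta)$ gives \eqref{kink}.
\end{proof}

\section{Global differentiability}

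\subsection{Proof of Theorem \ref{T2}(i)}
Let $(y,u)$ be optimal. We claim that $p\,g''(\hat s)\le1$ in $Q$ for all $\hat s\in\R$. Suppose that $k=\sup g''>0$. By \eqref{C}, $k$ is finite and $g'(s)\ge ks$ for $s>0$. As $g'(s)-ks$ is nonincreasing, this holds for all real $s$. Therefore $\pi=1-kp$ satisfies
\[
-\pi_t-\Delta\pi+g'(y)\pi=g'(y)-ky\ge0 .
\]
Since $\pi(t)>0$ for large $t$, the maximum principle gives $kp\le1$ in $Q$. In the same way $p\inf g''\le1$ if $\inf g''<0$. The claim follows.

Thus $h\ge0$ in \eqref{exp}, and
\[
J(\tilde y_0,\tilde u)\ge\V(y_0)+(p(0),\tilde y_0-y_0)_Y+\frac\alpha2\|\tilde u-u\|_{L^2(I;\calU)}^2 .
\]
So optimal controls are unique and Proposition \ref{alt}(a) applies. The inequality also shows that, on a segment with endpoints in $\calS$, $\V$ lies below its chord wherever it is finite. By Lemma \ref{exist} the set of these points is open and closed in the segment. Hence $\calS$ and $\V$ are convex. \qed

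\subsection{Proof of Theorem \ref{T1}(ii)}
Assume \eqref{A3}. Then \eqref{eqp} has a unique solution $p\in L^2(I;Y)$ for every $u\in\Uad$, and the maximum principle bounds $\|p(t)\|_\infty$ by $\sup_{s\ge t}\|y(s)/g'(y(s))\|_\infty$. Let $y^f$ be the state for $u=0$. By \eqref{comp}, $|y-y^f|\lesssim1$. Comparing $y^f$ with solutions of $\psi'=-g(\psi)$, we obtain for $q>1$
\begin{equation}\label{univ}
\|y(t)\|_\infty\lesssim1+\big(t+\|y_0\|_\infty^{1-q}\big)^{-\frac1{q-1}},\qquad
\|p(t)\|_\infty\lesssim1+\big(t+\|y_0\|_\infty^{1-q}\big)^{-\frac{(2-q)^+}{q-1}} .
\end{equation}
The constants do not depend on $y_0$, $u$ or $\alpha$, and $\|y_0\|_\infty=\infty$ is allowed.

It follows that $|h|\lesssim1+t^{-|2-q|/(q-1)}$. For $q\ge4/3$ this gives $|h|\le C_0(1+t^{-2})$. If $z(0)=0$, then $\|z(t)\|_Y\le\|B\|\int_0^te^{-\mu(t-s)}|w(s)|\,ds$. By the inequalities of Young and Hardy,
\[
\int_Q|h|z^2\le C_0(\mu^{-2}+4)\|B\|^2\|w\|_{L^2(I;\calU)}^2 .
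\]
For $\alpha>C_0(\mu^{-2}+4)\|B\|^2$, identity \eqref{exp} shows that optimal controls are unique. Now apply Proposition \ref{alt}(a). \qed

\section{Construction of kinks}

\subsection{Odd families and pulse variations}
Let $\calU=\R^m$, fix a unit vector $e\in\R^m$, and write $b=Be$ and $\sigma=B^*p$. Under \eqref{A4} we choose $e$ such that $b\ne0$. Consider a bounded set of data $(y_0,B)$ in $L^\infty(\Omega)\times\mathcal L(\R^m,L^\infty(\Omega))$ with the following property, which is automatic under \eqref{A3}.
\begin{itemize}
\item[(S)] There are $T_0\ge0$ and an interval around $0$, on which $g'\ge\mu>0$, containing the values of all states with $u\in\Uad$ at all times $t\ge T_0$.
\end{itemize}
Then every $u\in\Uad$ has finite cost and a unique solution $p\in L^2(I;Y)$ of \eqref{eqp}, and $y$ and $p$ are uniformly bounded. Moreover, within such a set and uniformly in the common control $u$,
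\begin{equation}\label{weak}
\tilde y_0-y_0\rightharpoonup0\text{ in }Y\ \text{ and }\ \tilde B-B\to0\quad\text{imply}\quad\|\tilde p(0)-p(0)\|_\infty\to0 .
\end{equation}
Indeed, $\|e^{t\Delta}z(0)\|_\infty\to0$ boundedly for $t>0$. By Duhamel's formula and Gronwall's lemma the same holds for $\|z(t)\|_\infty$, and $\|\tilde p(0)-p(0)\|_\infty\lesssim\int_Ie^{-\mu t}\|z(t)\|_\infty\,dt$.

An \emph{odd family} on the sphere $S^k$ is a continuous map $\lambda\mapsto(y_0^\lambda,B_\lambda)\in C^\infty(\overline\Omega)\times\mathcal L(\R^m,L^\infty(\Omega))$ whose range has property (S) and whose costs satisfy $J_{-\lambda}(-u)=J_\lambda(u)$. Under \eqref{A3}, a fixed $B$ and an odd continuous map $\lambda\mapsto y_0^\lambda$ give an odd family.

\begin{lemma}\label{BU}
Suppose that each member of an odd family on $S^{mN}$ has only one optimal control $u_\lambda$. Let $I_1,\dots,I_N\subset I$ be bounded open intervals. Then for some $\lambda$ we have $\int_{I_i}u_\lambda\,dt=0$ for all $i$. For this $\lambda$, each component of $\sigma$ has a zero in each $I_i$.
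\end{lemma}
\begin{proof}
By (S), $J_\lambda(u)$ is continuous in $\lambda$, uniformly on bounded subsets of $\Uad$. It is coercive and weakly lower semicontinuous in $u$. So $\lambda\mapsto u_\lambda$ is weakly continuous, and it is odd. By the Borsuk-Ulam theorem, the odd continuous map $\lambda\mapsto(\int_{I_i}u_\lambda)_i\in\R^{mN}$ has a zero. The last assertion follows from $u=-\sigma/\max\{\alpha,|\sigma|/\eta\}$.
\end{proof}

Our spheres of initial states are built from the sign functions of Hobby and Rice \cite{HR}. For $\lambda\in S^k$, cut $[0,1]$ into consecutive intervals of lengths $\lambda_0^2,\dots,\lambda_k^2$, and let $\chi_\lambda=\operatorname{sign}\lambda_i$ on the $i$-th one. The map $\lambda\mapsto\chi_\lambda\in L^2(0,1)$ is odd and continuous. The $k$ cut points are even continuous functions of $\lambda$.

If $u$ is optimal and $\tilde u\in\Uad$ differs from $u$ only on a set $W\subset I$, then \eqref{exp} gives
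\begin{equation}\label{test}
0\le\alpha\eta^2|W|+4\eta\int_W|\sigma|\,dt+\int_Qhz^2 .
\end{equation}
The next lemma describes $z$ when $w$ is short and has mean zero.

\begin{lemma}\label{resp}
Fix $\xi_0\in L^2(0,2)$ and let $B$ range in a compact set. Let $0<t_0\le T\le1$ with $t_0/T\to0$. Assume that $\mu-C1_{(0,T_0)}\le a\le C+C/(T+t)$, and that $\xi\in H_0^1(0,2t_0;\R^m)$ satisfies $\|\xi-\xi_0(\cdot/t_0)e\|_{L^2}=o(\sqrt{t_0})$. Extend $\xi$ and $\xi_0$ by zero. Then the solution of $z_t-\Delta z+az=B\xi'$, $z(0)=0$, satisfies
\[
\int_I\varpi(t)\,\|z(t)-\xi_0(t/t_0)b\|_Y^2\,dt=o(t_0),\qquad\text{where }\varpi(t)=T+(1+t/T)^{-2}.
\]
\end{lemma}
\begin{proof}
Let $z^0$ be the solution for $a=0$. Its Fourier transform in time is $i\vartheta(i\vartheta-\Delta)^{-1}B\hat\xi(\vartheta)$. The operators $i\vartheta(i\vartheta-\Delta)^{-1}$ are contractions on $Y$ and converge strongly to the identity as $|\vartheta|\to\infty$. By Plancherel's theorem and dominated convergence, $\rho=z^0-\xi_0(\cdot/t_0)b$ has norm $o(\sqrt{t_0})$ in $L^2(I;Y)$. Next,
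\[
\|(z-z^0)(t)\|_Y\lesssim\int_0^te^{-\mu(t-s)}\Big(\frac{|\xi_0(s/t_0)|}T+\frac{\|\rho(s)\|_Y}{T+s}+\|\rho(s)\|_Y\Big)ds .
\]
The first two terms in the bracket have $L^1(I)$ norm $o(\sqrt{t_0/T})$, and the third has $L^2(I)$ norm $o(\sqrt{t_0})$. So $z-z^0$ has norm $o(\sqrt{t_0/T})$ in both $L^2(I;Y)$ and $L^\infty(I;Y)$. Since $\varpi\le2$ and $\int_I(1+t/T)^{-2}dt=T$, the assertion follows.
\end{proof}

\begin{prop}\label{fold}
Suppose that an odd family on $S^{4m}$ satisfies, for some $\kappa>0$,
\begin{equation}\label{neg}
\int_\Omega\big(1-p(0)g''(y_0^\lambda)\big)(B_\lambda e)^2\,dx\le-\kappa\qquad\text{for all $\lambda$ and all }u\in\Uad .
\end{equation}
Then for every sufficiently small $\alpha$, some member has two optimal controls.
\end{prop}
\begin{proof}
Uniformly in $\lambda$ and $u$, the functions $y$ and $p$ are equicontinuous on $[0,2]\times\overline\Omega$ and bounded in $L^\infty(Q)\cap H^1(0,2;Y)$. Differentiating \eqref{eqp} in time, we find that $p$ is bounded in $H^2(0,1;Y)$. So $\sigma'$ is bounded in $C^{1/2}([0,1])$.

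Let $t_0$ be small, $\tau=t_0^4$, and $W=(0,2\tau)\cup(t_0,t_0+2\tau)$. Assume uniqueness, and apply Lemma \ref{BU} to the four halves of these two intervals. By Rolle's theorem, $|\sigma|\lesssim\tau^{3/2}$ on $W$. Let $\tilde u=\eta e$ on the first interval and $\tilde u=-\eta e$ on the second. Lemma \ref{resp} applies with $T=1$, $\xi=(2\eta\tau)^{-1}\int_0^tw$ and $\xi_0=1_{(0,1)}$. So \eqref{test} and \eqref{neg} give
\[
0\le4\alpha\eta^2\tau+C\tau^2t_0^2-4\eta^2\tau^2t_0\,(\kappa+o(1))\qquad\text{as }t_0\to0,
\]
uniformly in $\alpha$. This is false if $t_0$ is small and $\alpha\le\kappa\tau t_0/2$.
\end{proof}

\subsection{Proof of Theorem \ref{T1}(i)}
Fix $\alpha>0$. We construct odd families depending on a parameter $M\to\infty$. All estimates are uniform in $\lambda$ and in $u\in\Uad$.

\step1{Scales and initial states} Set
\[
T=M^{1-q},\qquad r^2=\delta T,\qquad\Pi=Mr^2,\qquad t_0=r^2M^{-\eps},\qquad N=2\lceil M^\eps\rceil .
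\]
For $q=1$ take $\delta=M^{-1/4}$. For $q>1$ let $\delta\in(0,1)$ be a constant, to be fixed in Step 2. In both cases $r$ is a multiple of $M^{-\gamma}$ with $0<\gamma<1/6$, because $q<4/3$. Choose $0<\eps<\min\{\gamma,(1-6\gamma)/2\}$. Then
\begin{equation}\label{scales}
Nr\to0,\qquad t_0/T\to0,\qquad\Pi t_0^2\to\infty .
\end{equation}

Take three radial bumps $\exp(-1/((|x|-a_i)(a_i'-|x|)))$, supported in disjoint shells $a_i\le|x|\le a_i'$ within $0<|x|<1/2$. Let $v_1$ be a nontrivial linear combination of them with $\int v_1=\int|x|^2v_1=0$. All three coefficients are nonzero. Integrating the radial Poisson equation twice gives
\[
v_1=-\Delta P_1,\qquad P_1=-\Delta P_2,\qquad P_1,P_2\in C_c^\infty(\{|x|<1/2\}).
\]
In the gap between the two inner shells the radial derivative of $P_1$ does not vanish. Choose $x',x''$ there with $P_1(x')>P_1(x'')$. As $g''$ is odd and not identically zero, there is $\varphi\in C_c^\infty(\R^d)$, supported as close to $0$ as we wish, with $\int g''(\varphi)>0$. Put $v_2=\varphi(\cdot-x')-\varphi(\cdot-x'')$ and $\phi=g''(v_2)$. If the support of $\varphi$ is small, $v_2$ is supported in the gap and
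\[
\int\phi=0,\qquad\kappa:=\frac12\int P_1\phi>0 .
\]

Let $x_1,\dots,x_n$ be the centers of those closed cubes of a grid of mesh $r$ which lie in $\Omega$. For $\lambda\in S^{mN}$ define
\[
\theta_j=n\int_{(j-1)/n}^{j/n}\chi_\lambda,\qquad[v](x)=\sum_{j=1}^n\theta_j\,v\Big(\frac{x-x_j}r\Big),\qquad y_0=y_0^\lambda=[Mv_1+v_2].
\]
This is an odd family. We have $\theta_j=\pm1$ except on at most $mN$ cubes, whose total measure tends to zero. Since $g''$ is bounded, odd, and vanishes at infinity,
\begin{equation}\label{g2}
\|g''(y_0)-[\phi]\|_{L^1(\Omega)}\to0 .
\end{equation}

\step2{The adjoint state} We show that, for some $c>0$ and all large $M$,
\begin{equation}\label{sign}
\int_\Omega p(t)g''(y_0)b^2\,dx\ge c\,\Pi\quad(0\le t\le t_0),\qquad1+\|p(t)\|_\infty\lesssim\Pi\,\varpi(t)\quad(t\ge0).
\end{equation}
Until $\delta$ is fixed, constants are independent of $\delta$, and $\delta M\ge1$. Let
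\[
H(t)=Me^{t\Delta}[v_1],\qquad P(t)=\tfrac12\Pi\,e^{t\Delta}[P_1],\qquad\text{so that}\quad-P_t-\Delta P=H .
\]
We have $[v_1]=r^4\Delta^2[P_2]$, and $e^{t\Delta}$ is a bounded analytic semigroup on $C(\overline\Omega)$. Hence $\|H(t)\|_\infty\lesssim M(1+t/r^2)^{-2}$ and $\int_I\|H\|_\infty\,dt\lesssim\Pi$. The difference $y-H$ solves an equation with potential at least $\mu$, source $Bu-g(H)$ and initial value $[v_2]$. Therefore
\[
|y-H|\lesssim1+M^{q-1}\Pi\lesssim\delta M .
\]
So at each point either $|y|\lesssim\delta M$ or $|y|\le2|H|$. In both cases $|y|\lesssim(\delta M)^{2-q}g'(y)+|H|$. The maximum principle gives
\begin{equation}\label{pinf}
|p|\lesssim(\delta M)^{2-q}+\Pi\lesssim\delta^{1-q}\Pi .
\end{equation}
The function $p_1=p-P$ obeys the same bound, and
\[
|\partial_tp_1+\Delta p_1|=|y-H-g'(y)p|\lesssim\delta^{1-q}\Pi/T .
\]
Use Duhamel's formula on $(t,t+T)$ and $\|\nabla e^{s\Delta}\|_{\mathcal L(Y)}\le s^{-1/2}$. This yields
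\begin{equation}\label{grad}
r\|\nabla p_1(t)\|_Y\lesssim rT^{-1/2}\delta^{1-q}\Pi=\delta^{3/2-q}\Pi .
\end{equation}

Let $\bar b$ be equal to the mean of $b^2$ on each cube, and zero elsewhere. Then $\bar b$ is bounded and tends to $b^2$ in $L^1(\Omega)$. The number $\delta^{1-q}$ does not depend on $M$. So by \eqref{g2} and \eqref{pinf}, the integral in \eqref{sign} equals $\int p(t)[\phi]\bar b+o(\Pi)$. For $t\le t_0$ we have $|P(t)-P(0)|\lesssim Mt_0=o(\Pi)$, whence
\[
\int P(t)[\phi]\bar b=\Pi\big(\kappa\|b\|_Y^2+o(1)\big).
\]
The function $[\phi]\bar b$ has mean zero on each cube. Poincar\'e's inequality and \eqref{grad} therefore give $|\int p_1(t)[\phi]\bar b|\lesssim\delta^{3/2-q}\Pi$. For $q>1$ we now fix $\delta$ small, and for $q=1$ we have $\delta\to0$. The first part of \eqref{sign} follows.

For $q=1$ the second part is \eqref{pinf}, since $\varpi\ge1$. For $q>1$ it follows from \eqref{univ}, because $(2-q)/(q-1)>2$ and $\Pi T\to\infty$. By \eqref{A3} and \eqref{univ}, the potential $a$ belonging to any two controls satisfies the bounds of Lemma \ref{resp}.

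\step3{Regularity in time of the free state} Put $\omega=r^{-2}M^{\eps/2}$, so that $\omega t_0=M^{-\eps/2}$ and $\jp{y_0}^{q-1}\lesssim\omega$. The bumps satisfy $|\nabla^jv_1|\le C_j|v_1|^{1-\eps/4}$. Hence $|\nabla^jy_0|\le C_j\jp{y_0}\omega^{j/2}$, and by \eqref{A3} and the chain rule
\[
|\nabla^j(g^{(l)}(y_0))|\le C_{j,l}\jp{y_0}^{q-l}\omega^{j/2}.
\]
Let $\sum t^ky_k$ be the formal power series solution of \eqref{state} with $u=0$. For $k\ge1$, the function $(k+1)y_{k+1}-\Delta y_k$ is a linear combination of products $g^{(l)}(y_0)y_{i_1}\cdots y_{i_l}$ with $i_1+\dots+i_l=k$. Also $y_1=\Delta y_0-g(y_0)$. By induction,
\[
y_k\in C_c^\infty(\Omega),\qquad|\nabla^jy_k|\le C_{j,k}\jp{y_0}\omega^{k+j/2}.
\]
Set $y^*=\sum_{k\le n_0}t^ky_k$. On $[0,2t_0]$ we have $|y^*-y_0|=o(1)\jp{y_0}$, and thus
\begin{equation}\label{smooth}
|\partial_t^ky^*|\le C_kM\omega^k,\qquad|\partial_t^kg(y^*)|\le C_kM\omega^{k+1},\qquad|\partial_t^kg'(y^*)|\le C_k\omega^{k+1}.
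\end{equation}
The residual $y^*_t-\Delta y^*+g(y^*)$ vanishes to order $n_0$ at $t=0$, so it is $O(M\omega(\omega t)^{n_0})$. Fix $n_0$ large. The maximum principle then gives
\begin{equation}\label{app}
|y^f-y^*|\lesssim M(\omega t_0)^{n_0+1}=o(t_0)\qquad\text{on }[0,2t_0]\times\Omega .
\end{equation}

\step4{Smallness of $\sigma$} Suppose that every $y_0^\lambda$ has only one optimal control. Divide $(0,2t_0)$ into $N$ equal intervals, and let $\lambda$ and $u=u_\lambda$ be given by Lemma \ref{BU}. We claim that
\begin{equation}\label{sigma}
\sup_{[0,t_0]}|\sigma|=o(\Pi t_0^2).
\end{equation}
On $[0,2t_0]$ the function $t_0^{-1}\int_0^tu$ is $O(1/N)$, and it vanishes at $0$, $t_0$ and $2t_0$. Lemma \ref{resp} with $\xi_0=0$, together with \eqref{app}, gives $\|y-y^*\|_{L^1(0,2t_0;Y)}=o(t_0^2)$. Let $p^*$ solve \eqref{eqp} with $y^*$ in place of $y$ and with $p^*(2t_0)=p(2t_0)$. Since $g''$ is bounded and $|p|\lesssim\Pi$,
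\begin{equation}\label{pp}
\sup_{[0,2t_0]}\|p-p^*\|_Y=o(\Pi t_0^2).
\end{equation}

In the variable $\tau=t/t_0$ we have $-p^*_\tau-t_0\Delta p^*=t_0y^*-t_0g'(y^*)p^*$. By \eqref{smooth}, every $\tau$-derivative of $t_0y^*$ is $O(\Pi)$, and every $\tau$-derivative of $t_0g'(y^*)$ is $O(1)$. Functions $v$ with $v(2)=0$ satisfy $\|v_\tau\|\le\|v_\tau+t_0\Delta v\|$ in $L^2(0,2;Y)$. Apply this successively to the derivatives $\partial_\tau^kp^*$, multiplied by nested cutoffs which equal $1$ on $[0,1]$ and vanish near $\tau=2$. We obtain
\[
\sup_{[0,t_0]}\|\partial_t^kp^*\|_Y\le C_k\Pi\,t_0^{-k}\qquad\text{for every }k .
\]
Fix $k$ with $N^{-k}=o(t_0^2)$. Let $t\in[0,t_0]$, and consider one component of $\sigma$. Using every second interval, we find $k$ of its zeros in $[0,t_0]$, at distance $O(t_0/N)$ from $t$ and at mutual distance at least $2t_0/N$. By \eqref{pp}, the same component of $B^*p^*$ is $o(\Pi t_0^2)$ at these points. Lagrange interpolation bounds it at $t$ by $o(\Pi t_0^2)+C_k\Pi N^{-k}$. A second use of \eqref{pp} proves \eqref{sigma}.

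\step5{A better control} Let $\tilde u=\eta e$ on $(0,t_0/2)$, $\tilde u=-\eta e$ on $(t_0/2,t_0)$, and $\tilde u=u$ afterwards. Lemma \ref{resp} applies to $\xi=t_0^{-1}\int_0^tw$ with $\xi_0(\tau)=\eta\min\{\tau,1-\tau\}^+$.

On $(0,t_0)$ both $y$ and $\tilde y$ are within $O(t_0)$ of $y^f$, hence within $o(1)\jp{y_0}$ of $y_0$. The bound on $g'''$ gives $h=-p\,g''(y_0)+o(\Pi)$ there. Moreover $|h|\lesssim\Pi\varpi$ on $Q$ by \eqref{sign}. Lemma \ref{resp} and the Cauchy-Schwarz inequality now give
\[
\int_Qhz^2=t_0^2\int_0^{t_0}\xi_0(t/t_0)^2\int_\Omega hb^2\,dx\,dt+o(\Pi t_0^3)\le-\Big(\frac{c\eta^2}{12}+o(1)\Big)\Pi t_0^3 .
\]
Insert this and \eqref{sigma} in \eqref{test}, with $W=(0,t_0)$. We obtain $(c/12+o(1))\,\Pi t_0^2\le\alpha$, which contradicts \eqref{scales}. So for large $M$ some $y_0^\lambda$ has two optimal controls, and Proposition \ref{alt}(b) applies. \qed

\subsection{Proof of Theorem \ref{T1}(iii)}
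By (i) we may assume $q>1$. We first compute the adjoint state on a high plateau.

\begin{lemma}\label{plateau}
Fix $\eps>0$. Let $|y_0|\le M$, and let $y_0=M$ on a ball in $\Omega$ with center $x_0$ and radius $s$. Then as $M\to\infty$, uniformly in $y_0$, $x_0$, $s$ and $u\in\Uad$,
\[
\big|g(M)p(0,x_0)-\tfrac12M^2\big|\le o(M^2)+C\,(M^\eps/s^2)^{\max\{q,2\}/(q-1)} .
\]
\end{lemma}
\begin{proof}
Let $t_1=s^2M^{-\eps}$, and let $\psi'=-g(\psi)$, $\psi(0)=M$. For the heat equation in a cylinder of radius $s/2$ and duration $t_1$, lateral values of polynomial size in $M$ contribute $O(\exp(-cM^\eps))$ on the axis.

The function $\psi-y^f\in[0,2M]$ is a subsolution of the heat equation and vanishes initially on the ball. Also $|y-y^f|\lesssim t_1$ for $t\le t_1$. So $|y-\psi|\le1$ for $|x-x_0|\le s/2$ and $t\le t_1$. On this cylinder $|g'(y)-g'(\psi)|\lesssim t^{-(q-2)^+/(q-1)}$, and the integral of this bound over $(0,t_1)$ is $o(1)$. The function $D=g(\psi)p-\frac12\psi^2$ solves
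\[
-D_t-\Delta D=g(\psi)(y-\psi)-\big(g'(y)-g'(\psi)\big)\big(D+\tfrac12\psi^2\big).
\]
We have $\int_0^{t_1}g(\psi)\,dt\le M$. By \eqref{univ}, $|D(t_1)|\lesssim t_1^{-\max\{q,2\}/(q-1)}$, and $D$ is of polynomial size in $M$. The maximum principle in the cylinder gives the assertion.
\end{proof}

It suffices to find a bounded set of data $y_0^\lambda\in L^\infty(\Omega)$, $\lambda\in S^{4m}$, odd in $\lambda$ and continuous with values in $Y$, which satisfies \eqref{neg}. Indeed, by \eqref{weak} the odd family $e^{t\Delta}y_0^\lambda$ then satisfies \eqref{neg} with $\kappa/2$ for small $t>0$, and Propositions \ref{fold} and \ref{alt}(b) apply.

After an affine change of its argument, regard $\chi_\lambda$ as a function of the first coordinate $x_1$ on $\Omega$. Let $s_\lambda(x)$ be the distance from $x$ to the union of $\partial\Omega$ and the $4m$ cutting hyperplanes. Then $|\{s_\lambda\le s\}|\lesssim s$. Write $p^M$ for the adjoint state belonging to the datum $M\chi_\lambda$ and a control $u$. By oddness, Lemma \ref{plateau} applies to $\chi_\lambda p^M(0)$ at each $x$ with $s=s_\lambda(x)>0$.

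Let $\Gamma(M)$ be the supremum of the mean of $g''(\varphi)$ over periodic step functions $\varphi$ with mean $M$. This is the concave envelope of $g''$. If it is finite somewhere, it is finite everywhere, and $g''(s)\le\Gamma(M)+c(s-M)$ for all $s$ and some $c$. Since $g''$ is odd, $|g''(s)-cs|\le\Gamma(M)-cM$. In view of \eqref{A3} and $q\ne2$, one of the following holds:
\begin{itemize}
\item[(a)] $\Gamma\equiv\infty$;
\item[(b)] $c=0$, $q<2$, and $\Gamma\ge\sup|g''|>0$;
\item[(c)] $c>0$, $q=3$, and $g''(s)=cs+O(1)$.
\end{itemize}

\step1{Cases (a) and (b)} Fix $s_0>0$ such that $G_\lambda=\{s_\lambda>s_0\}$ carries at least half of $\int b^2$ for every $\lambda$. By Lemma \ref{plateau} with small $\eps$, we have $\chi_\lambda p^M(0)\ge c_1M^{2-q}$ on $G_\lambda$ for large $M$, with $c_1>0$. Let $\varphi$ have mean $M$, and let $\gamma>0$ be the mean of $g''(\varphi)$. Define
\[
y_0^\lambda=\chi_\lambda\,\varphi(nx_1)\ \text{ on }G_\lambda,\qquad y_0^\lambda=M\chi_\lambda\ \text{ elsewhere.}
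\]
As $n\to\infty$, $y_0^\lambda\rightharpoonup M\chi_\lambda$. The functions $\chi_\lambda1_{G_\lambda}$ and $p^M(0)$ range in compact subsets of $Y$. So by \eqref{weak}, uniformly in $\lambda$ and $u$,
\[
\int_\Omega p(0)g''(y_0^\lambda)b^2\ \longrightarrow\ \gamma\int_{G_\lambda}\chi_\lambda p^M(0)b^2+g''(M)\int_{\Omega\setminus G_\lambda}\chi_\lambda p^M(0)b^2 .
\]
The limit is at least $\big(\frac12c_1\gamma M^{2-q}-|g''(M)|\,\|p^M(0)\|_\infty\big)\|b\|_Y^2$. In case (a), fix $M$ and take $\gamma$ large. In case (b), the subtracted term is bounded by \eqref{univ}; take $\gamma\ge\frac12\sup|g''|$ and $M$ large. In both cases \eqref{neg} holds for large $n$.

\step2{Case (c), decay of the adjoint state} Now take $y_0^\lambda=M\chi_\lambda$. To control the interfaces we show that
\begin{equation}\label{beta}
\|p^M(0)\|_\infty\lesssim M^{-2\beta}\qquad\text{for some }\beta\in(0,1/2).
\end{equation}
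Let $\psi$ be as above. On a ball of center $x_0$ and radius $s$ where $y_0^\lambda=M$, the function $v=\psi-y^f\ge0$ satisfies $v_t-\Delta v+c_2v^3\le0$ and $v(0)=0$. The Keller-Osserman barrier $Cs/(s^2-|x-x_0|^2)$ gives $v(t,x_0)\le C/s$. Hence $|y|\ge\psi-C/s_\lambda-C$.

For a small $t_*$ and $M^{-2}\le t\le t_*$ we have $\psi\gtrsim t^{-1/2}$ on $[t,2t]$. So for a large constant $L$, and after decreasing $t_*$,
\[
g'(y)\ge a_0:=\frac{c_3}t\,1_{\{s_\lambda\ge L\sqrt t\}}\qquad\text{on }[t,2t]\times\Omega .
\]
A ball of radius $L'\sqrt t$ centered in $\Omega$ meets $\Omega$ in measure $\gtrsim L'^dt^{d/2}$, and meets $\{s_\lambda<L\sqrt t\}$ in measure $\lesssim LL'^{d-1}t^{d/2}$. Fix $L'$ large and decrease $t_*$ again. The Neumann heat kernel is bounded below by $c\tau^{-d/2}e^{-C|x-x'|^2/\tau}$ for $\tau\le1$, see \cite{GS}. It follows that $e^{\tau\Delta}a_0\gtrsim1/t$ in $\Omega$ for $t/2\le\tau\le t$.

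Let $\pi$ solve $-\pi_\tau-\Delta\pi+a_0\pi=0$ on $(t,2t)$ with $\pi(2t)=1$. Then $\pi\ge e^{-c_3}$, and Duhamel's formula gives $\pi(t)\le1-c_4$ with $c_4>0$. By comparison and \eqref{univ},
\[
\|p^M(t)\|_\infty\le(1-c_4)\|p^M(2t)\|_\infty+C\sqrt t .
\]
Since $p^M$ is uniformly bounded, iteration yields $\|p^M(t)\|_\infty\lesssim t^\beta$ on $[M^{-2},t_*]$. Finally $\|p^M(0)\|_\infty\le\|p^M(M^{-2})\|_\infty+C/M$, which proves \eqref{beta}.

\step3{Case (c), conclusion} By \eqref{beta}, the set $\{s_\lambda\le M^{\beta-1}\}$ contributes $O(M^{-\beta})$ to $\int p^M(0)g''(y_0^\lambda)b^2$. On its complement use Lemma \ref{plateau} with $\eps=\beta$. As $g''(M)/g(M)=(6+o(1))M^{-2}$,
\[
|p^M(0)g''(y_0^\lambda)-3|\le o(1)+CM^{3\beta/2-2}s_\lambda^{-3}.
\]
The integral of the last term over $\{s_\lambda>M^{\beta-1}\}$ is $O(M^{-\beta/2})$. So the left side of \eqref{neg} tends to $-2\|b\|_Y^2$, uniformly in $\lambda$ and $u$. \qed

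\subsection{Proof of Theorem \ref{T2}(ii)}
\step1{Reformulation} Replacing $g(s)$ by $-g(-s)$ if necessary, we may assume that \eqref{C} fails at some $s>0$. Then $k^*=\sup g''>0$ and $g'(s)<k^*s$. If $g(v)\ge k^*v^2/2$ held for all $v>0$, the difference would be concave and nonnegative on $(0,\infty)$, hence nondecreasing. This is impossible. So there are $\hat s\in\R$ and $s_1>0$ with
\begin{equation}\label{viol}
k:=g''(\hat s)>0,\qquad g(s_1)<ks_1^2/2 .
\end{equation}

\step2{The case $g'(0)>0$} We can arrange that $g>0$ on $(0,s_1]$: if $g$ has a positive zero, take $s_1$ slightly below the first one. The free state $\psi$ with constant datum $s_1$ tends to zero, and its adjoint state is $\psi^2/(2g(\psi))$. By \eqref{viol} the latter exceeds $1/k$ at $t=0$.

For bounded data close to $s_1$ in $Y$ and for small $B$, property (S) holds by comparison. By \eqref{weak} we can thus fix a smooth $y_0$, equal to $\hat s$ on a small ball, such that $kp(0)\ge1+c$ for some $c>0$, all small $B$ and all $u\in\Uad$. Let $\phi_0,\dots,\phi_4$ be linearly independent test functions on that ball. Take $m=1$ and $B_\lambda v=\eps v\sum_i\lambda_i\phi_i$ with $\eps$ small. Then $(y_0,B_\lambda)$ is an odd family on $S^4$ satisfying \eqref{neg}. Propositions \ref{fold} and \ref{alt}(b) give a kink.

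\step3{Symmetric domains: a large adjoint state} Let $\Omega$ be invariant under a reflection $R$. Let $E\subset Y$ be spanned by the eigenfunctions of $-\Delta$ with eigenvalue at most $|g'(0)|$. It is invariant under $R$, and the inclusion $B_0:E\to Y$ satisfies \eqref{A2}. Assume that the assertion is false. By Proposition \ref{alt}(b), smooth stabilizable data then have unique optimal controls, for every $\alpha$ and every control operator considered below.

We claim that for $B_0$, some $\alpha$, and some constant datum $s\ge0$ in $\calS$, we have $\max p(0)>1/k$. Otherwise \eqref{upper} and Lemma \ref{exist} show that $\V(s)-|\Omega|s/k$ is finite and nonincreasing on $[0,\infty)$ for each $\alpha$. As $\alpha\to\infty$ the optimal controls tend to zero, and $\V(s)\to J(s,0)$ by Fatou's lemma. So $J(s,0)-|\Omega|s/k$ is finite and nonincreasing. Finiteness forces $g>0$ on $(0,\infty)$, and then $J(s,0)=|\Omega|\int_0^sv^2/(2g(v))\,dv$. This contradicts \eqref{viol}.

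Fix such $\alpha$ and $s$, and a point $x_0\in\Omega$ with $Rx_0\ne x_0$ and $kp(0,x_0)>1$. Modify the datum smoothly, boundedly and symmetrically in small balls around $x_0$ and $Rx_0$, so that it equals $\hat s$ near these points. By Proposition \ref{adj}, if the balls are small, the new datum $y_0$ lies in $\calS$, and its optimal triple $(y,u,p)$ satisfies $1-p(0)g''(y_0)<0$ near $x_0$ and $Rx_0$. By uniqueness the triple is even under $R$.

\step4{Symmetric domains: breaking the symmetry} Let $b\neq0$ be a test function which is odd under $R$ and supported where $1-p(0)g''(y_0)<0$. On $E\times\R$ put $B_L(v,\nu)=v+L\nu b$, and let $\V_L$ be the associated value function. The cost is invariant under $(v,\nu)\mapsto(v\circ R,-\nu)$. So the unique optimal control has $\nu=0$, and $\V_L(y_0)=\V(y_0)$ for all $L$.

Let $0\ne\xi\in C_c^\infty(0,1)$. On $(0,\tau)$ use $\nu=\xi'(t/\tau)/L$ and $v=(1-\nu^2/\eta^2)^{1/2}u$, which is admissible for large $L$. Afterwards continue optimally with $B_0$. Letting $L\to\infty$ gives
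\[
\V(y_0)\le\int_0^\tau\ell(\tilde y,u)\,dt+\V(\tilde y(\tau)),
\]
where $\tilde y$ is driven by $u+\xi'(t/\tau)b$. Here $z=\tau\xi(t/\tau)b+O(\tau^2)$ uniformly, and $(p,b)_Y=0$. Test \eqref{eqp} with $z$ on $(0,\tau)$ and use \eqref{upper}. This yields
\[
0\le\frac12\int_0^\tau\!\!\int_\Omega hz^2+C\|z(\tau)\|_*^2\le-c\tau^3+C\tau^4 ,
\]
which is false for small $\tau$. \qed

\section{Applications}

\subsection{Nonlinearities of power type.}
The functions $g(s)=s(1+s^2)^{(q-1)/2}$ with $q>1$ satisfy \eqref{A3}. For $q=2$,
\[
g'(s)=\frac{1+2s^2}{\sqrt{1+s^2}}\ge2|s|,\qquad|g''(s)|=\frac{|s|(3+2s^2)}{(1+s^2)^{3/2}}\le2 ,
\]
so \eqref{C} holds. It also holds in the linear case $q=1$. For every $\Omega$, every $\eta>0$ and every $B$ as in \eqref{A4} we obtain the following table.
\begin{center}
\begin{tabular}{l|l|l}
&small $\alpha$&large $\alpha$\\\hline
$q=1$ or $q=2$&globally regular&globally regular\\
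$1<q<4/3$&kink&kink\\
$q\ge4/3$, $q\ne2$&kink&globally regular
\end{tabular}
\end{center}
For $q\le3$ the state space is $H^1(\Omega)$. In particular, for $g(s)=s+s^3$ and large $\alpha$ the HJB equation holds classically on all of $H^1(\Omega)$. For small $\alpha$ and the same actuators it does not.

\subsection{The Schl\"ogl model.}
Let $g(s)=as(s-\xi_1)(s-\xi_2)$ with $a>0$, as in \cite[Section 6.1]{KP2}. Assumption \eqref{A1} holds. Condition \eqref{C} fails, since it forces $g''$ to be bounded. If $\xi_1\xi_2>0$, then on every domain a single smooth actuator produces a kink for suitable $\alpha$. On domains with a plane of symmetry, finitely many smooth actuators do so for all real $\xi_1,\xi_2$. A differentiability theorem for the value function of this model must therefore restrict either the initial states or the control data.

\begin{thebibliography}{99}
\bibitem{AN} S. Agmon, L. Nirenberg, Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space, Comm. Pure Appl. Math. 20 (1967), 207--229.
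\bibitem{ADH1} A. Ahmad Ali, K. Deckelnick, M. Hinze, Global minima for semilinear optimal control problems, Comput. Optim. Appl. 65 (2016), 261--288.
\bibitem{ADH2} A. Ahmad Ali, K. Deckelnick, M. Hinze, Sufficient conditions for unique global solutions in optimal control of semilinear equations with $C^1$-nonlinearity, arXiv:1902.09639.
\bibitem{CF} P. Cannarsa, H. Frankowska, Value functions and optimality conditions for semilinear control problems. II: Parabolic case, IIASA Working Paper WP-91-032, 1991.
\bibitem{CKT} E. Casas, K. Kunisch, F. Tr\"oltzsch, On the value function for optimal control of semilinear parabolic equations, preprint.
\bibitem{CH} C. Christof, D. Hafemeyer, On the nonuniqueness and instability of solutions of tracking-type optimal control problems, arXiv:2007.08250.
\bibitem{FSW} F. de Feo, A. \'Swi\c{e}ch, L. Wessels, Stochastic optimal control in Hilbert spaces: $C^{1,1}$ regularity of the value function and optimal synthesis via viscosity solutions, arXiv:2310.03181.
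\bibitem{DJV} A. Dom\'inguez Corella, N. Jork, S. Volkwein, Differentiability of the value function in control-constrained parabolic problems, arXiv:2412.20310.
\bibitem{Goh} B. S. Goh, Necessary conditions for singular extremals involving multiple control variables, SIAM J. Control 4 (1966), 716--731.
\bibitem{GS} P. Gyrya, L. Saloff-Coste, Neumann and Dirichlet heat kernels in inner uniform domains, Ast\'erisque 336 (2011).
\bibitem{HR} C. R. Hobby, J. R. Rice, A moment problem in $L_1$ approximation, Proc. Amer. Math. Soc. 16 (1965), 665--670.
\bibitem{KP1} K. Kunisch, B. Priyasad, Differentiability of the value function of semilinear parabolic infinite time horizon optimal control problems on $L^2(\Omega)$ under control constraints, arXiv:2108.12888.
\bibitem{KP2} K. Kunisch, B. Priyasad, Differentiability of the value function on $H^1(\Omega)$ of semilinear parabolic infinite time horizon optimal control problems under control constraints, arXiv:2311.15374.
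\bibitem{KV} K. Kunisch, D. V\'asquez-Varas, Smooth approximation of feedback laws for infinite horizon control problems with non-smooth value functions, arXiv:2312.11981.
\bibitem{Pig} D. Pighin, Nonuniqueness of minimizers for semilinear optimal control problems, arXiv:2002.04485.
\end{thebibliography}
\end{document}
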